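# Gradient Descent with Coupled Minibatches in the Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the linear model, gradient descent with a constant learning rate $\alpha$ and independent Bernoulli minibatches generally retains an excess covariance of order $\alpha$. We show that dependence between the minibatches can remove it. Take any design of full column rank, any sufficiently small $\alpha$ and a prescribed number $k$ of iterations. The minibatches can be coupled, without seeing the responses and without changing the law of any single minibatch, so that the distance from the last iterate to the least squares estimator is exponentially small in $k$. A deterministic schedule achieves the same with any fixed batch size, including one. The threshold for $\alpha$ depends on the design and is not explicit. The coupling uses the design and $k$, and if either is withheld, the optimal worst-case excess has order $\alpha^2$.

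*Keywords:* Gradient Descent, Minibatch Sampling, Dropout, Linear Regression, Coupling, Controllability

## 1 Introduction

A constant learning rate lets gradient descent forget its initialization exponentially fast. With random minibatches, however, the iterates keep fluctuating around the least squares estimator. Mash'al [11] quantifies this effect by writing each minibatch as a dropout matrix acting on the observations. The covariance of the iterates converges to that of least squares plus an excess term $(\mathrm{id}-S_{\mathrm{lin}})^{-1}S_0$.

The familiar remedies change the algorithm: they decrease the learning rate, average the iterates, or store extra variables. This paper keeps the update rule, the learning rate and the law of each dropout matrix. Only the dependence between iterations may change.

### 1.1 Outline

Section 2 describes the setting. Section 3 solves a control problem in continuous time, and Section 4 turns its solution into minibatches. Section 5 proves the lower bounds. Two auxiliary lemmas are proved in the appendices.

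### 1.2 Research questions

Our main question is: "How small can the excess covariance be when the minibatches may depend on each other?" We divide it into three parts.

The first is: "Can the excess vanish?" It can, for every design of full column rank, once $\alpha$ is below a threshold depending on the design (Theorem 4.3). The coupling depends on the design and on the number of iterations, but not on the responses. It even suffices to draw independent minibatches and reorder them (Corollary 4.5).

The second is: "Must the number of iterations be known?" It must, unless $S_0=0$. Along a single infinite sequence of minibatches, the best order of the upper limit of the excess is $\alpha^2$ (Proposition 5.2).

The third is: "Must the design be known?" It must, for $d\ge2$ features and $n\ge d+2$ observations. We give seven designs such that, for small $\alpha$, every coupling leaves an excess of order at least $\alpha^2$ on one of them (Theorem 5.3). This order is again optimal.

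### 1.3 Literature review

The limit formula of [11] adapts the dropout analysis of [4] and was extended to general random weights in [5]. All three works assume independence between iterations. Random reshuffling lowers the limiting squared error to $O(\alpha^2)$ [12], and the cyclic Kaczmarz method approaches a weighted least squares solution as its relaxation parameter tends to zero [3]. Smaller bias has been obtained by adding momentum [14] or by extrapolating between two learning rates [8]. Exact convergence has been obtained by adding column operations [15].

The closest result is due to Rajput, Lee and Papailiopoulos [13]. In one dimension, they construct permutations of the data for which a constant learning rate gives exponential convergence. Their permutations depend on the losses, and hence on the responses. They also show that exponential convergence is impossible for certain convex quadratics in higher dimension when each epoch is a permutation. Cha, Lee and Yun [2] sharpen that lower bound.

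For least squares, we obtain exponential convergence in every dimension, with one schedule serving all response vectors. This is consistent with [2, 13], because our schedules need not consist of permutations and each of our losses is a single squared residual.

Several ideas in the proofs are borrowed. The schedule is built backwards from its target, as in [13]; backward composition of random updates is also studied in [7]. Linearizing around a closed trajectory is Coron's return method [6]. Our rounding lemma combines the floating variables of Bárány and Grinberg [1] with martingale rounding as in [9]. The last step of Theorem 5.3 is a discrete relative of the quadratic obstructions of control theory [10].

### 1.4 Notation and definitions

The design $X\in\mathbb R^{n\times d}$ has rows $\mathbf x_i^\top$ and Gram matrix $\mathbb X=X^\top X$, whose smallest eigenvalue is $\lambda_{\min}$. The projection $Q=I-X\mathbb X^{-1}X^\top$ has rows $\mathbf q_i^\top$ and satisfies $X^\top Q=0$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm.

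A *mask* is an $n\times n$ diagonal matrix with entries in $\{0,1\}$. The mask $P_i$ selects only observation $i$. A *$p$-dropout matrix*, for $0<p<1$, is a mask with independent Bernoulli($p$) diagonal entries. Its law is denoted by $\pi$. Constants $c,C>0$ may change from line to line.

## 2 What is a coupling of minibatches?

Let $\mathbf Y=X\boldsymbol\beta^*+\boldsymbol\epsilon$ with $\boldsymbol\epsilon\sim N(0,I_n)$. The least squares estimator is $\bar{\boldsymbol\beta}=\mathbb X^{-1}X^\top\mathbf Y$, and its residual is $\mathbf r=Q\mathbf Y$. Given masks $D_j$, the iterates are

$$\bar{\boldsymbol\beta}_j=\bar{\boldsymbol\beta}_{j-1}+\alpha X^\top D_j(\mathbf Y-X\bar{\boldsymbol\beta}_{j-1}).\tag{1}$$

The following holds throughout.

**Assumption 2.1.** *The matrix $\mathbb X$ is invertible, $\bar{\boldsymbol\beta}_0$ is deterministic, and $0<\alpha\|\mathbb X\|<1$.*

In particular, every matrix $I-\alpha X^\top DX$ is invertible and has norm at most one.

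A *coupling* is a finite or infinite sequence of $p$-dropout matrices that is independent of $\mathbf Y$. Its terms may depend on each other arbitrarily.

For independent terms and small $\alpha$, Theorem 4.7 of [11] states that the second moment of $\mathbf e_k=\bar{\boldsymbol\beta}_k-\bar{\boldsymbol\beta}$ tends to $A_\infty=(\mathrm{id}-S_{\mathrm{lin}})^{-1}S_0$, where

$$
\begin{aligned}
S_0&=\alpha^2p(1-p)X^\top\operatorname{Diag}(Q)X,\\
S_{\mathrm{lin}}(A)&=(I-\alpha p\mathbb X)A(I-\alpha p\mathbb X)+\alpha^2p(1-p)X^\top\operatorname{Diag}(XAX^\top)X.
\end{aligned}
$$

Here $\operatorname{Diag}$ keeps only the diagonal. Taking traces in $A_\infty=S_{\mathrm{lin}}(A_\infty)+S_0$ gives $\operatorname{Tr}A_\infty\ge\operatorname{Tr}S_0/(2\alpha p\|\mathbb X\|)$. This bound has order $\alpha$ unless $S_0=0$.

To treat all responses at once, define on $d\times n$ matrices the maps

$$\Phi_D(Z)=Z+\alpha X^\top D(Q-XZ).$$

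Let $Z_k=\Phi_{D_k}\circ\dots\circ\Phi_{D_1}(0)$ and $M_k=(I-\alpha X^\top D_kX)\cdots(I-\alpha X^\top D_1X)$. Since $\mathbf e_j=\mathbf e_{j-1}+\alpha X^\top D_j(\mathbf r-X\mathbf e_{j-1})$, we have

$$\mathbf e_k=M_k\mathbf e_0+Z_k\mathbf r.\tag{2}$$

The vectors $\mathbf e_0$ and $\mathbf r$ are uncorrelated, $\mathbb E\mathbf r=0$, and $Z_k=Z_kQ$. Every coupling therefore satisfies

$$\mathbb E\|\mathbf e_k\|^2=\mathbb E\|M_k\mathbf e_0\|^2+\mathbb E\|Z_k\|_F^2.\tag{3}$$

Let $\mathcal V$ be the smallest subspace of $\mathbb R^{d\times n}$ that contains every $\mathbf x_i\mathbf q_i^\top$ and is invariant under left multiplication by every $\mathbf x_i\mathbf x_i^\top$. Each $\Phi_D$ maps $\mathcal V$ bijectively onto itself.

## 3 Gradient flow with variable sampling rates

A *rate* is a piecewise continuous function $R$ on an interval $[0,T]$ whose values are positive definite diagonal matrices. The equation

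$$\dot Z=X^\top R(t)(Q-XZ)\tag{4}$$

has an endpoint map $F_R(Z)=G_RZ+F_R(0)$, where $G_R$ is the invertible propagator of $\dot{\mathbf z}=-X^\top RX\mathbf z$. This map is also a bijection of $\mathcal V$. For a positive piecewise continuous function $f$, passing to the time $s=\int_0^tf$ replaces $R$ by $R/f$ and leaves $F_R$ unchanged.

We call $R$ a *loop* if $F_R(0)=0$. The constant rate $I$ is a loop, but its linearization need not reach all of $\mathcal V$. For $\mathbb X=I$, for example, it reaches only the span of the $n$ matrices $\mathbf x_i\mathbf q_i^\top$. We therefore construct other loops.

### 3.1 Loops that involve one observation

Let $w\neq0$ be a smooth function with compact support in $(0,1)$ such that

$$\int_0^1e^{\lambda t}w(t)\,dt=0\quad\text{for every eigenvalue }\lambda\text{ of }\mathbb X.\tag{5}$$

For small $\theta$, put

$$\mathbf h_i(t)=\int_0^te^{-(t-s)\mathbb X}\mathbf x_iw(s)\,ds,\qquad u_{i,\theta}=\frac{\theta w}{1-\theta\,\mathbf x_i^\top\mathbf h_i}.$$

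For a sign $\sigma$ and a small continuous function $\rho$, consider on $[0,1]$ the rate

$$R=(1+\rho)I+\sigma u_{i,\theta}P_i.\tag{6}$$

Because $X^\top Q=0$, the solution of (4) from $0$ is $\theta\,\mathbf v(t)\mathbf q_i^\top$, where

$$\dot{\mathbf v}=-(1+\rho)\mathbb X\mathbf v+\sigma w\,\frac{1-\theta\,\mathbf x_i^\top\mathbf v}{1-\theta\,\mathbf x_i^\top\mathbf h_i}\,\mathbf x_i,\qquad\mathbf v(0)=0.\tag{7}$$

For $\sigma=1$ and $\rho=0$, the solution is $\mathbf v=\mathbf h_i$, and $\mathbf h_i(1)=0$ by (5). This rate is thus an exact loop. Denote its propagator by $G_{i,\theta}$.

**Lemma 3.1.** *The function $w$ can be chosen so that the following holds for every $i$. A subspace $L\subset\mathbb R^d$ that is invariant under $G_{i,\theta}$ for all sufficiently small $\theta>0$ is invariant under $\mathbf x_i\mathbf x_i^\top$.*

*Proof.* We drop the index $i$. Letting $\theta\to0$ shows that $L$ is invariant under $e^{-\mathbb X}$. Hence $L$ and $L^\perp$ are both spanned by eigenvectors of $\mathbb X$.

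Suppose that $L$ is not invariant under $\mathbf x\mathbf x^\top$. Then $\mathbf x$ lies in neither $L$ nor $L^\perp$. There are therefore eigenvectors $\mathbf z\in L$ and $\boldsymbol\zeta\in L^\perp$, with eigenvalues $\lambda$ and $\mu$, such that $\mathbf x^\top\mathbf z=\mathbf x^\top\boldsymbol\zeta=1$.

Let $\mathbf z(t)$ solve $\dot{\mathbf z}=-(\mathbb X+u_\theta\mathbf x\mathbf x^\top)\mathbf z$ from $\mathbf z$. Put $y(t)=\mathbf x^\top\mathbf z(t)$ and $\kappa(t)=\mathbf x^\top e^{-t\mathbb X}\mathbf x$. Variation of constants gives

$$y(t)=e^{-\lambda t}-\int_0^t\kappa(t-s)u_\theta(s)y(s)\,ds,\qquad 0=\boldsymbol\zeta^\top G_\theta\mathbf z=-\int_0^1e^{-\mu(1-t)}u_\theta(t)y(t)\,dt.$$

Moreover, $u_\theta(t)=\theta w(t)+\theta^2w(t)\int_0^t\kappa(t-s)w(s)\,ds+O(\theta^3)$. The coefficient of $\theta^2$ in the second identity shows that

$$J:=\iint_{0<s<t<1}e^{\mu t}\kappa(t-s)\big(e^{-\lambda t}-e^{-\lambda s}\big)w(t)w(s)\,ds\,dt=0.$$

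We now choose $w$ to exclude this. Let $\lambda_1,\dots,\lambda_m$ be the distinct eigenvalues of $\mathbb X$, and let $\psi\neq0$ be smooth with compact support in $(0,1)$. For $0<\tau<1$, set

$$w(t)=\tau^m\prod_{a=1}^m\Big(\frac d{dt}+\lambda_a\Big)\big[\psi(t/\tau)\big].$$

Integration by parts gives (5). As $\tau\to0$, we have $w(\tau t)=\psi^{(m)}(t)+O(\tau)$, and so

$$\tau^{-3}J\to-\lambda\|\mathbf x\|^2\iint_{s<t}(t-s)\psi^{(m)}(t)\psi^{(m)}(s)\,ds\,dt=\lambda\|\mathbf x\|^2\int_0^1\big(\psi^{(m-1)}\big)^2>0.$$

There are finitely many triples $(i,\lambda,\mu)$ with $\mathbf x_i\ne0$. One small $\tau$ makes $J>0$ for all of them. $\square$

Fix this $w$, and let $\mathcal K_i=\operatorname{span}\{\mathbb X^j\mathbf x_i:j\ge0\}$. To preserve the law of each minibatch later, we need loops of both signs.

**Lemma 3.2.** *Let $0<\gamma<1$. There are $\theta_0>0$ and finite-dimensional spaces $\mathcal P_i$ of continuous functions with the following property. For every $i$, $0<\theta<\theta_0$ and $\sigma=\pm1$, there is $\rho\in\mathcal P_i$, equal to $0$ if $\sigma=1$, such that:*

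1. *the rate (6) is a loop, and $\sup|\rho|$ and $\sup|u_{i,\theta}|$ are less than $\gamma/4$;*
2. *the derivative of $F_R(0)$ with respect to $\rho\in\mathcal P_i$ has range $\mathcal K_i\mathbf q_i^\top$.*

*Proof.* The solution of (7) stays in $\mathcal K_i$ and depends smoothly on $(\theta,\rho)$ near $(0,0)$. At $(0,0)$ we have $\mathbf v(1)=0$, and the derivative of $\mathbf v(1)$ in $\rho$ is

$$\rho\mapsto-\sigma\int_0^1\rho(t)\,\mathbb Xe^{-(1-t)\mathbb X}\mathbf h_i(t)\,dt.$$

Suppose that $\boldsymbol\xi\in\mathcal K_i$ is orthogonal to the range of this map. Then $\boldsymbol\xi^\top\mathbb Xe^{-(1-t)\mathbb X}\mathbf h_i(t)=0$ for all $t$. Differentiating gives $w(t)\,\boldsymbol\xi^\top\mathbb Xe^{-(1-t)\mathbb X}\mathbf x_i=0$. The second factor is analytic and vanishes on an interval, so $\boldsymbol\xi\perp\mathbb X\mathcal K_i=\mathcal K_i$. Thus $\boldsymbol\xi=0$.

The derivative is therefore onto $\mathcal K_i$. Choose $\mathcal P_i$ on which it is bijective. For small $\theta$, the implicit function theorem gives a locally unique $\rho\in\mathcal P_i$ with $\mathbf v(1)=0$, and $\rho\to0$ as $\theta\to0$. The derivative remains bijective there. For $\sigma=1$, uniqueness gives $\rho=0$. $\square$

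### 3.2 Concatenation of the loops

**Proposition 3.3.** *For every $0<\gamma<1$ there is $\delta>0$ with the following property. For each $Z\in\mathcal V$ with $\|Z\|\le\delta$, there are $T>0$ and a piecewise continuous diagonal function $U$ on $[0,T]$ such that $\|U(t)\|\le\gamma$ and*

$$F_{I+U}(0)=F_{I-U}(0)=Z.$$

*Proof.* Call each loop $(i,\theta,\sigma)$ of Lemma 3.2 a *letter*. A *word* $\omega$ is a finite sequence of letters, run from left to right. It is again a loop, with propagator $G_\omega$.

Perturb the functions $\rho$ in all letters of $\omega$ independently, and let $\mathcal R(\omega)\subset\mathcal V$ be the range of the derivative of the endpoint. A single letter has range $\mathcal K_i\mathbf q_i^\top$. Since every letter maps $0$ to $0$, the chain rule gives

$$\mathcal R(\omega_1\omega_2)=G_{\omega_2}\mathcal R(\omega_1)+\mathcal R(\omega_2).\tag{8}$$

Let $L_j$ be the span of $G_\omega\mathcal K_j$ over all words, including the empty one. By (8), the spaces $\mathcal R(\omega)$ together span $\sum_jL_j\mathbf q_j^\top$. Each $L_j$ contains $\mathbf x_j$, and by Lemma 3.1 it is invariant under every $\mathbf x_i\mathbf x_i^\top$. Hence the spaces $\mathcal R(\omega)$ span $\mathcal V$.

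Take a nonempty word $\omega$ that maximizes $\dim\mathcal R(\omega)$. By (8) and maximality, $G_\omega\mathcal R(\omega_1)\subset\mathcal R(\omega)$ for every $\omega_1$. Thus $\mathcal V=G_\omega\mathcal V\subset\mathcal R(\omega)$.

Let $\omega'$ be the word obtained by reversing every sign $\sigma$ in $\omega$. Equation (8) gives $\mathcal R(\omega\omega')=\mathcal R(\omega'\omega)=\mathcal V$. A smooth map with surjective derivative is locally open. Every sufficiently small $Z\in\mathcal V$ is therefore the endpoint of a small perturbation of $\omega\omega'$, and also of a small perturbation of $\omega'\omega$.

These two words differ only in their signs and their functions $\rho$. The perturbed rates thus have the form

$$R^\pm=(1+\rho^\pm)I\pm V,\qquad|\rho^\pm|,\ \|V\|\le\gamma/4,$$

with the same diagonal function $V$. Apply to both the time change with $f=1+(\rho^++\rho^-)/2$. The new rates are $I\pm U$, where $U=f^{-1}\big(\tfrac12(\rho^+-\rho^-)I+V\big)$ has norm at most $\gamma$. $\square$

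## 4 Gradient descent with coupled minibatch sampling

### 4.1 From rates to dropout matrices

The following two lemmas are proved in Appendices A and B.

**Lemma 4.1.** *For any laws $\pi_1,\dots,\pi_N$ on the masks, there are random masks $D_j\sim\pi_j$ such that every realization satisfies $\|\sum_{j\le l}(D_j-\mathbb ED_j)\|\le n$ for all $l\le N$.*

**Lemma 4.2.** *Fix $p$ and a rate $R$ on $[0,T]$. Put $N=\lceil T/(\alpha p)\rceil$ and $s_j=(j-1)\alpha p$. As $\alpha\to0$, the affine map $\Phi_{D_N}\circ\dots\circ\Phi_{D_1}$ tends to $F_R$, uniformly over all masks satisfying $\|\sum_{j\le l}(D_j-pR(s_j))\|\le n$ for all $l\le N$.*

Let $U$ be a piecewise continuous diagonal function on $[0,T]$ with $\|U\|\le(1-p)/n$. Then

$$\pi_j^\pm(D)=\pi(D)\Big(1\pm\sum_{i=1}^nU_{ii}(s_j)\frac{D_{ii}-p}{1-p}\Big)$$

are probability laws with means $p(I\pm U(s_j))$, and their average is $\pi$.

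A *$U$-block* is generated by drawing one fair sign and applying Lemma 4.1 to the $N$ laws with that sign. Each of its masks is exactly a $p$-dropout matrix. By Lemma 4.2, for small $\alpha$ the composed map of every realization is close to $F_{I+U}$ or to $F_{I-U}$.

### 4.2 Convergence to the least squares estimator

**Theorem 4.3.** *(Exact Convergence). Let $X$ have full column rank, and let $p,\eta\in(0,1)$. There are $\alpha_0,C>0$, depending only on $(X,p,\eta)$, with the following property. For every $\alpha\le\alpha_0$ and every $k$, there is a coupling $D_1,\dots,D_k$, depending only on $(X,p,\eta,\alpha,k)$, such that*

$$\|\bar{\boldsymbol\beta}_k-\bar{\boldsymbol\beta}\|\le Ce^{-(1-\eta)\alpha p\lambda_{\min}k}\big(\|\bar{\boldsymbol\beta}_0-\bar{\boldsymbol\beta}\|+\|\mathbf Y-X\bar{\boldsymbol\beta}\|\big)\tag{9}$$

*for every realization of the masks, every $\mathbf Y\in\mathbb R^n$ and every $\bar{\boldsymbol\beta}_0$. In particular, for fixed $\alpha$, these couplings give $\operatorname{Cov}(\bar{\boldsymbol\beta}_k)\to\mathbb X^{-1}$ exponentially fast.*

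*Proof.* Apply Proposition 3.3 with $\gamma=\min\{\eta/2,(1-p)/n\}$, and let $\mathcal B$ be the closed ball of radius $\delta$ in $\mathcal V$.

*A finite family of blocks.* For each $Z\in\mathcal B$ there is a $U$ such that both maps $F_{I\pm U}^{-1}$ send $Z$ to $0$. They then send a neighbourhood of $Z$ into $\frac12\mathcal B$. By compactness, finitely many such neighbourhoods cover $\mathcal B$. Keep the corresponding functions $U$.

Since $X^\top(I\pm U)X\succeq(1-\gamma)\mathbb X$, we have $\|G_{I\pm U}\|\le e^{-(1-\gamma)\lambda_{\min}T}$. Lemma 4.2 and continuity of inversion now give $\alpha_0$ such that the following hold for $\alpha\le\alpha_0$.

- (a) For each $Z\in\mathcal B$, some $U$ in the family is such that the inverse map of every realization of a $U$-block sends $Z$ into $\mathcal B$.
- (b) The linear part of a block of length $N$ has norm at most $e^{-(1-\eta)\alpha p\lambda_{\min}N}$.
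- (c) Every block length satisfies $\alpha N\le C$.

*The coupling.* Start with $Z^{(0)}=0$. Given $Z^{(s)}\in\mathcal B$, choose $U$ by (a) and draw a $U$-block with fresh randomness. Let $Z^{(s+1)}\in\mathcal B$ be the preimage of $Z^{(s)}$ under this block. Place the block *before* all those drawn so far. This produces a sequence of masks that is infinite to the left. Let $D_1,\dots,D_k$ be its last $k$ terms.

Conditionally on the first $s$ blocks drawn, the position and length of block $s+1$ are fixed, and each of its masks has law $\pi$. Summing over the block that contains a given position shows that every $D_j$ has law $\pi$. The construction does not use $\mathbf Y$.

*The error.* The masks $D_1,\dots,D_k$ consist of a final segment of some block $s+1$, followed by blocks $s,\dots,1$. Apply the omitted initial segment of block $s+1$ to $Z^{(s+1)}$, and call the result $W$. Since $\|\Phi_D(Z)\|\le\|Z\|+\alpha\|X\|$, property (c) gives $\|W\|\le C$. By construction,

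$$0=\Phi_{D_k}\circ\dots\circ\Phi_{D_1}(W)=M_kW+Z_k.$$

Equation (2) becomes $\mathbf e_k=M_k(\mathbf e_0-W\mathbf r)$. Properties (b) and (c) give $\|M_k\|\le Ce^{-(1-\eta)\alpha p\lambda_{\min}k}$, which proves (9). The covariance statement follows because $\operatorname{Cov}(\bar{\boldsymbol\beta})=\mathbb X^{-1}$ and $\mathbb E\|\mathbf e_k\|^2$ decays exponentially. $\square$

For small $\eta$ and $\alpha$, the exponent in (9) is close to that of full-batch gradient descent with learning rate $\alpha p$.

### 4.3 Fixed batch sizes and reordered minibatches

**Corollary 4.4.** *Let $1\le b<n$ and $p=b/n$. With suitable $\alpha_0$ and $C$, the bound (9) also holds for a deterministic sequence of masks that each select exactly $b$ observations. The sequence depends only on $(X,b,\eta,\alpha,k)$.*

*Proof.* Use only the rates $R=I+U$ of Proposition 3.3, and change time with $f=\operatorname{Tr}R/n$. The new rate $\tilde R$ has trace $n$, and its diagonal entries lie between $\frac{1-\gamma}{1+\gamma}$ and $\frac{1+\gamma}{1-\gamma}$. Choose $\gamma$ so small that $\tilde R\succeq(1-\eta/2)I$ and $p\tilde R\preceq I$.

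The diagonal of $p\tilde R(s_j)$ lies in $[0,1]^n$ and sums to $b$. It is therefore a convex combination of $0$–$1$ vectors with $b$ ones. Apply Lemma 4.1 to these laws and fix one realization. The resulting blocks satisfy (a)–(c), and the rest of the proof is unchanged. $\square$

**Corollary 4.5.** *Let $\alpha\le\alpha_0$ be as in Theorem 4.3, and draw $k$ independent $p$-dropout matrices. They can be permuted, using $X$ and auxiliary randomness but not $\mathbf Y$, so that $\mathbb E\|\mathbf e_k\|^2\le Ce^{-ck}$. Here $c$ and $C$ do not depend on $k$.*

*Proof.* Independently generate the coupling of Theorem 4.3 with length $\lfloor k/2\rfloor$. Fix a mask $D$. Its number of occurrences in a block, minus $\pi(D)$ times the block length, forms a bounded martingale difference sequence. By the Azuma–Hoeffding inequality, outside an event of probability $Ce^{-ck}$, every mask $D$ occurs at most $\frac34k\pi(D)$ times in the coupling and at least $\frac34k\pi(D)$ times among the independent draws.

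In that case, permute the draws so that they end with the coupling. Otherwise keep their order. Any masks satisfy $\|\mathbf e_j\|\le\|\mathbf e_0\|+j\alpha\|X\|\|\mathbf r\|$. Use this bound on the exceptional event and for the first $\lceil k/2\rceil$ steps, and use (9) for the remaining steps. $\square$

## 5 Lower bounds for couplings with less information

Both subsections use the following estimate for masks that select all observations at nearly equal rates.

**Lemma 5.1.** *Fix $X$ and $p_0>0$. There are $C,\Delta_0>0$ with the following property. Suppose that $p_0\|D_j\|\le p_j\le1$, and that $H_j=\alpha\sum_{l\le j}(D_l-p_lI)$ satisfies $\|H_j\|\le\Delta\le\Delta_0$, for all $1\le j\le k$. Then*

$$\|\mathbf e_k\|\le C\big(e^{-\alpha\lambda_{\min}(p_1+\dots+p_k)/2}\|\mathbf e_0\|+\Delta\|\mathbf r\|\big).$$

*Proof.* Put $\tilde{\mathbf e}_j=\mathbf e_j-X^\top H_j(\mathbf r-X\mathbf e_j)$. For small $\Delta_0$, we have $\|\mathbf e_j-\tilde{\mathbf e}_j\|\le C\Delta(\|\mathbf r\|+\|\tilde{\mathbf e}_j\|)$. Using $X^\top\mathbf r=0$, we obtain

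$$\tilde{\mathbf e}_j-\tilde{\mathbf e}_{j-1}=-\alpha p_j\mathbb X\mathbf e_{j-1}+X^\top H_jX(\mathbf e_j-\mathbf e_{j-1}).$$

Also $\|\mathbf e_j-\mathbf e_{j-1}\|\le C\alpha p_j(\|\mathbf r\|+\|\mathbf e_{j-1}\|)$. After decreasing $\Delta_0$, it follows that

$$\|\tilde{\mathbf e}_j\|\le(1-\alpha p_j\lambda_{\min}/2)\|\tilde{\mathbf e}_{j-1}\|+C\alpha p_j\Delta\|\mathbf r\|.$$

Iterating this inequality proves the claim. $\square$

### 5.1 Unknown number of iterations

**Proposition 5.2.** *Every infinite coupling satisfies $\limsup_k\mathbb E\|\mathbf e_k\|^2\ge\frac14\operatorname{Tr}S_0$. Conversely, one infinite coupling, depending only on $(n,p)$, satisfies $\limsup_k\mathbb E\|\mathbf e_k\|^2\le C(X,p)\alpha^2$ for every $X$ of full column rank and all $\alpha\le\alpha_0(X,p)$.*

*Proof.* The recursion for $Z_k$ gives $\alpha\|X^\top D_{k+1}Q\|_F\le\|Z_{k+1}\|_F+\|Z_k\|_F$. Since $X^\top DQ=\sum_i(D_{ii}-p)\mathbf x_i\mathbf q_i^\top$ and $\|\mathbf q_i\|^2=Q_{ii}$, the left side has second moment $\operatorname{Tr}S_0$. The lower bound follows from (3).

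For the upper bound, apply Lemma 4.1 with all $\pi_j=\pi$, and take a subsequential limit of the finite-dimensional laws as $N\to\infty$. Then use Lemma 5.1 with $p_j=p$ and $\Delta=n\alpha$. $\square$

### 5.2 Unknown design

The coupling in Proposition 5.2 does not use $X$. No such coupling improves its order, even when $k$ is known.

**Theorem 5.3.** *(Lower Bound). Let $d\ge2$ and $n\ge d+2$. There are seven $n\times d$ designs of full column rank with the following property. For each $p\in(0,1)$ there are $c,\alpha_0>0$ such that, for $\alpha\le\alpha_0$ and $k\ge1/\alpha$, every coupling $D_1,\dots,D_k$ has*

$$\mathbb E\|\bar{\boldsymbol\beta}_k-\bar{\boldsymbol\beta}\|^2\ge c\alpha^2$$

*on at least one of the seven designs.*

*Proof.* Given the masks, we can write $\bar{\boldsymbol\beta}_k=M_k\bar{\boldsymbol\beta}_0+B_k\mathbf Y$. The conditional covariance of $\mathbf e_k$ has trace $\|B_k-\mathbb X^{-1}X^\top\|_F^2$. For a fixed vector $\mathbf y\ne0$, this is at least $\|\mathbf y\|^{-2}$ times the squared error of (1) run from $0$ with response $\mathbf y$.

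It therefore suffices to study seven deterministic problems, each started at $0$. They will have three rows and one or two columns. To reach size $n\times d$, append an identity block on the remaining coordinates and then zero rows. This does not affect the original coordinates.

Let $\mathbf m_j\in\{0,1\}^3$ contain the first three diagonal entries of $D_j$, and write $|\cdot|$ for the sum of the coordinates. Define

$$\mathbf N_j=\alpha\sum_{l=j+1}^k\mathbf m_l,\qquad t_j=|\mathbf N_j|.$$

Thus $t_j$ measures time backwards from the last step, and $t_{j-1}-t_j=\alpha|\mathbf m_j|\le3\alpha$.

Put $q=p(1-p)$. Among the last $\lceil1/\alpha\rceil$ steps, the fraction with $m_{j1}\neq m_{j2}$ has mean $2q$. It is therefore at least $q$ with probability at least $q$. We fix masks in this event and show that one of the seven final errors is at least $c\alpha$. This proves the theorem. All estimates below are uniform in the masks and in $k$ as $\alpha\to0$.

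*Step 1: five problems force the rows to be used evenly.* Let $\nu=1/32$ and $\boldsymbol\xi\in\{(1,0,-1)^\top,(0,1,-1)^\top\}$. For each of the five vectors $\boldsymbol\ell=\nu\mathbf 1$ and $\boldsymbol\ell=\nu(\mathbf 1\pm\boldsymbol\xi/2)$, take the scalar problem $x_i=\ell_i^{1/2}$, $y_i=\ell_i^{-1/2}$. Its least squares solution is $1/\nu$, and its last iterate is

$$\sum_{j=1}^k\alpha|\mathbf m_j|\prod_{l>j}(1-\alpha\boldsymbol\ell^\top\mathbf m_l)=\sum_{j=1}^k\alpha|\mathbf m_j|e^{-\boldsymbol\ell^\top\mathbf N_j}+O(\alpha).\tag{10}$$

Indeed, each product differs from the exponential by at most $C\alpha t_je^{-\nu t_j/2}$, and the resulting Riemann sum is bounded.

We may assume that all five errors are at most $\alpha$. For $\boldsymbol\ell=\nu\mathbf 1$, the error is $\nu^{-1}\prod_l(1-\alpha\nu|\mathbf m_l|)\ge e^{-2\nu t_0}$. Hence $t_0\ge2\tau$, where $\tau=8\log(1/\alpha)$.

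Take the second difference of (10) in the direction $\boldsymbol\xi$ and use $\cosh x-1\ge x^2/2$. This gives

$$\sum_j\alpha|\mathbf m_j|e^{-\nu t_j}(\boldsymbol\xi^\top\mathbf N_j)^2\le C\alpha.$$

Let $\Delta$ be the maximum of $|\boldsymbol\xi^\top\mathbf N_j|$ over $t_j\le\tau$. As a function of $t_j$, the quantity $\boldsymbol\xi^\top\mathbf N_j$ is $1$-Lipschitz and vanishes at $0$. Its modulus is thus at least $\Delta/2$ on a subinterval of $[0,\tau]$ of length $\Delta/2$. Since $e^{-\nu\tau}=\alpha^{1/4}$, we get $(\Delta/2-3\alpha)\Delta^2\le C\alpha^{3/4}$. Using both choices of $\boldsymbol\xi$, we conclude that

$$\|\mathbf N_j-\tfrac13t_j\mathbf 1\|\le C\alpha^{1/4}\qquad\text{whenever }t_j\le\tau.\tag{11}$$

*Step 2: two more problems stay near their solutions.* The sixth problem has rows $(1,0),(0,1),(1,1)$ and responses $0,0,3$. Write its iterate as $(a+z,a-z)$. The seventh has scalar rows $1/\sqrt2,1/\sqrt2,\sqrt2$ and responses $0,0,3/\sqrt2$. Write its iterate as $g$.

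With $\mu=(m_1+m_2)/2$ and $\sigma=(m_1-m_2)/2$, a step with mask $\mathbf m$ gives

$$
\begin{aligned}
a'-a&=\alpha[-\mu a-\sigma z+m_3(3-2a)],\\
z'-z&=\alpha[-\mu z-\sigma a],\\
g'-g&=\alpha[-\mu g+m_3(3-2g)].
\end{aligned}\tag{12}
$$

The least squares solutions correspond to $(a,z,g)=(1,0,1)$. For $\alpha\le1/3$, the triangle $\{\beta_1,\beta_2\ge0,\ \beta_1+\beta_2\le3\}$ and the interval $[0,3/2]$ are invariant for the two problems. The iterates are therefore bounded.

Start Lemma 5.1 at the first index with $t_j\le\tau$, and take $p_j=|\mathbf m_j|/3$. By (11),

$$(a_j,z_j,g_j)=(1,0,1)+o(1)\qquad\text{whenever }t_j\le\tau/2.\tag{13}$$

*Step 3: a quadratic quantity stays positive.* Let $\Psi=g^2-a^2+z^2$ and $\chi=2-3/(g+a)$. When we compute the increment of $\Psi$ from (12), the terms $\sigma az$ cancel:

$$\Psi'-\Psi=-2\alpha(\mu+m_3\chi)\Psi+2\alpha m_3\chi z^2+(g'-g)^2-(a'-a)^2+(z'-z)^2.$$

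In the range (13), we have $\chi=\frac12+o(1)$, so the second term is nonnegative. The three squares contribute $\alpha^2(\sigma^2+o(1)|\mathbf m|)$. Finally, the factor $1-2\alpha(\mu+m_3\chi)$ lies between $e^{-2\alpha|\mathbf m|}$ and $e^{-\alpha|\mathbf m|/2}$.

Iterating from the first index $j_1$ with $t_{j_1}\le\tau/2$ yields

$$\Psi_k\ge-Ce^{-\tau/4}+\alpha^2\sum_{j>j_1}e^{-2t_j}\sigma_j^2-o(\alpha)\sum_{j>j_1}\alpha|\mathbf m_j|e^{-t_j/2}.$$

The first term is $O(\alpha^2)$, and the last sum is bounded. By our choice of masks, at least $q/\alpha$ indices satisfy $t_j\le3$ and $\sigma_j^2=1/4$. Therefore

$$\Psi_k\ge\big(\tfrac14qe^{-6}-o(1)\big)\alpha.$$

Since $\Psi(1,0,1)=0$ and $\Psi$ is Lipschitz on bounded sets, the sixth or the seventh error is at least $c\alpha$. $\square$

The proof also shows why it matters in Theorem 4.3 that each mask entry controls one observation. Put the seven problems on separate coordinates of $\mathbb R^8$, and let $f_i$ be the sum of their $i$-th losses. For the three convex quadratics $f_1,f_2,f_3$, every coupling of length at least $1/\alpha$, started at $0$, leaves a mean squared error of at least $c\alpha^2$. This holds even though the losses are known.

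## 6 Conclusion and Future Work

The excess covariance in [11] is not forced by the law of the individual minibatches. For a design of full column rank and a sufficiently small constant learning rate, a coupling that uses the design and the number of iterations makes it vanish exponentially fast. If either piece of information is missing, the optimal worst-case order is $\alpha^2$. The responses are never needed.

### 6.1 Future Work

- **Size of the learning rate:** The threshold in Theorem 4.3 comes from a compactness argument. We do not know whether the theorem covers the whole range of learning rates considered in [11].
- **Cost of the schedule:** The construction uses $Q$, so it is an existence result and does not give a faster least squares solver. It remains open whether such a schedule can be found cheaply.

## 7 Appendices

### A Proof of Lemma 4.1

We maintain probability vectors $\nu_1,\dots,\nu_N$ on the masks, starting from $\nu_j=\pi_j$. Call $j$ *undecided* if $\nu_j$ is not a point mass.

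While more than $n$ indices are undecided, take the first $n+1$ of them. For each, choose two distinct atoms $A_j,B_j$ of $\nu_j$. The diagonal matrices form a space of dimension $n$, so $\sum_jc_j(A_j-B_j)=0$ for some coefficients that are not all zero.

Move mass $tc_j$ from $B_j$ to $A_j$ in each of these $\nu_j$. The admissible values of $t$ form a compact interval with $0$ in its interior. Choose one of its two endpoints at random, so that $\mathbb Et=0$. Each round removes an atom and creates none, so the procedure terminates. Then sample each $D_j$ from $\nu_j$. Every $\nu_j$ is a martingale, and hence $D_j\sim\pi_j$.

Fix $l$. While more than $n$ indices in $\{1,\dots,l\}$ are undecided, a round involves only such indices and preserves the sum of the means of $\nu_1,\dots,\nu_l$. Afterwards, at most $n$ of these means can still change, each by at most one in every entry. $\square$

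### B Proof of Lemma 4.2

Divide $[0,T]$ into $m$ equal intervals, and assign step $j$ to the interval containing $s_j$. Fix $m$ and let $\alpha\to0$. For the steps assigned to an interval $J$, the hypothesis and convergence of Riemann sums give $\alpha\sum D_j=\int_JR+o(1)$. Their number, multiplied by $\alpha$, is $T/(mp)+o(1)$.

Expand to first order both the composition of these steps and the flow of (4) over $J$. Each equals

$$Z\mapsto Z+X^\top\Big(\int_JR\Big)(Q-XZ)$$

up to an affine map of norm $O(m^{-2})+o(1)$. All partial compositions are uniformly bounded. Telescoping over the intervals bounds the total difference by $O(1/m)+o(1)$, uniformly in the masks. Let $\alpha\to0$ and then $m\to\infty$. $\square$
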